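# SCALED BINARY LAYERS: THE NUMBER OF ONE-BIT MULTIPLICATIONS IN A LOW-BIT INNER PRODUCT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Binary embeddings replace real inner products by XNOR and bit-count operations, but lengthening a binary code buys accuracy far more slowly than adding quantizer levels. We determine how much of this gap is unavoidable. We consider every layer that encodes two unit vectors in $\mathbb R^p$ into $N$ signs each, by arbitrary maps, and returns a sum of the $N$ sign products weighted by fixed scales. The length needed for $b$ bits of accuracy is governed by the arithmetic of these scales. With power-of-two scales and large $b$, we prove $N\ge (p-2)b^2/6$, both in mean square and in the worst case. In high dimension, no code can therefore improve on bit-serial multiplication by more than a factor of about three. With general scales, $pb\,2^{O(\log^* b)}$ products suffice, which is nearly the number of bits needed just to store an operand. With $m$-bit mantissas, the optimum is $pb^2/m$ up to a factor $2^{O(\log^* m)}$. With $k$ distinct scales, the worst-case optimum is $\Theta_k(p\,b^{1-1/k}2^{b/k})$. All bounds are uniform in the dimension.

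## 1 INTRODUCTION

Low-bit language models save both memory and arithmetic, but the two savings scale differently with precision. A vector of $p$ numbers with $b$ bits each occupies $pb$ bits. Multiplying two such vectors bit by bit takes $pb^2$ one-bit products. A binary embedding of length $N$ occupies $N$ bits and needs only $N$ products, but its accuracy improves slowly with $N$.

AngularQ (Anonymous, 2027) compares these options experimentally. Building on G-Net (Aghasi et al., 2025), it applies one random sign embedding to weights and activations. It finds that two- and three-bit codes outperform binary codes of equal storage, and notes that the comparison does not equalize computation. This leaves open whether the weakness lies in that embedding or in binary arithmetic itself. *Can any binary code reach the accuracy of a multibit code while using about one multiplication per stored bit?* Rate–distortion theory (Ordentlich & Polyanskiy, 2024) does not answer this, because it counts storage and allows any decoder. Section 4 reviews related work.

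**Scaled Binary Layers.** We allow arbitrary encoders. They may be learned, may mix all coordinates, and may differ between weights and activations. We retain only the form of the output, a linear combination of sign products. Its coefficients are the *scales*. Products sharing a scale are accumulated in one bit count, so applying the scales is cheap when $p$ is large.

**Summary of Results.** The answer depends on which scales are permitted.

| Permitted scales | Optimal products per coordinate for $b$-bit accuracy |
|---|---|
| $k$ distinct real values | $\Theta_k(b^{1-1/k}2^{b/k})$ |
| Any powers of two | $\Theta(b^2)$ |
| Any values with $m$-bit mantissas, $m\le b$ | $b^2/m$, up to $2^{O(\log^* m)}$ |
| Any real values | $b$, up to $2^{O(\log^* b)}$ |

The first row concerns worst-case error. The others hold for both worst-case and mean-square error. To our knowledge, the only earlier lower bound for arbitrary encoders and arbitrarily many scales is the storage bound of order $b$.

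**Scope and Organization.** Section 2 states the results, and Section 3 discusses their consequences and limits. The appendix contains the literature review and all proofs.

**Notations.** The unit sphere $\mathbb S^{p-1}$ carries the uniform probability measure $\sigma$. Throughout, $p\ge3$ and $\nu=p/2-1$, so $\nu\ge p/6$. Logarithms are natural unless marked, and $\log^*$ counts the applications of $\log_2$ needed to reach a value at most one. Constants $c,C>0$ depend only on their subscripts. Powers of two may have negative exponents.

## 2 SCALED BINARY LAYERS FOR LOW-BIT INNER PRODUCTS

As in AngularQ, norms are carried separately, so the operands are unit vectors. A *scaled binary layer* of length $N$ is

$$
\mathcal Q(w,x)=\sum_{j=1}^N\lambda_j\,u_j(w)\,v_j(x),\tag{1}
$$

where $u_j,v_j:\mathbb S^{p-1}\to\{\pm1\}$ are measurable and the scales $\lambda_j>0$ are fixed. We measure its error relative to the corresponding size of $w^\top x$:

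$$
\varepsilon_\infty=\sup_{w,x}|\mathcal Q(w,x)-w^\top x|,\qquad
\varepsilon_2=\Big(p\,\mathbb E\big(\mathcal Q(w,x)-w^\top x\big)^2\Big)^{1/2}.
$$

The expectation is over independent $w,x\sim\sigma$. For a positive integer $b$, the layer is *$b$-bit accurate* in the worst case if $\varepsilon_\infty\le2^{-b}$, and in mean square if $\varepsilon_2\le2^{-b}$. Mean-square lower bounds also apply to randomized layers, by fixing the randomness.

The two-sided AngularQ layer is the case $u_j=v_j=\operatorname{sign}(g_j^\top\cdot)$ with a single scale. Its variance is of order $1/N$, so it needs length at least of order $p\,4^b$.

### 2.1 Precision of the Scales

A scale has an *$m$-bit mantissa* if it equals $\mu2^a$ for integers $a$ and $1\le\mu<2^m$. The case $m=1$ describes shift-and-add arithmetic. Let $N(p,b;m)$ be the least length of a $b$-bit accurate layer with such scales.

**Theorem 2.1** (Scale Precision and Code Length). *There are absolute constants $b_0,C$ such that, under either error criterion, for all $p\ge3$, $b\ge b_0$ and $1\le m\le b$,*

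$$
\frac{(p-2)\,b^2}{6m}\ \le\ N(p,b;m)\ \le\ C^{1+\log^* m}\,\frac{p\,b^2}{m}.
$$

*Moreover, $N(p,b;1)\le(\frac12+o(1))pb^2$ as $b\to\infty$, uniformly in $p$. With unrestricted real scales, the least length lies between $(p-2)(b-2\log_2b)-12p$ and $C^{1+\log^* b}\,pb$.*

*Proof.* See Section 5.3. □

The lower bounds do not follow from the granularity of the output. When $p$ is large, the permitted error is much larger than a typical scale. They come from an obstruction at each frequency. Define

$$
h(\theta)=\log(|\cos\theta|+|\sin\theta|),\qquad \Phi(\tau)=\sum_{j=1}^Nh(\tau\lambda_j).
$$

Since $h(\theta)=\frac12\log(1+|\sin2\theta|)$, we have

$$
0\le h(\theta)\le\min\big\{\tfrac12\log2,\ \operatorname{dist}(\theta,\tfrac\pi2\mathbb Z)\big\}.\tag{2}
$$

**Theorem 2.2** (Fourier Obstruction). *If a layer of length $N\le pb^2$ is $b$-bit accurate under either criterion, then*

$$
\Phi(pT)\ \ge\ \nu\log T-4p\qquad\text{for all }1\le T\le2^b/b^2 .
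$$

*Proof.* See Section 5.1. □

The encoders do not appear in this inequality. Along a suitable doubling sequence of frequencies, a power-of-two scale contributes a bounded total to the left side. The right side sums to order $pb^2$.

Other scales can contribute at many frequencies at once. The next identity exploits this almost fully.

**Theorem 2.3** (Exact Multiplication with Nearly Linearly Many Signs). *For every integer $L\ge1$ there are $n\le C^{1+\log^* L}L$, positive integers $\mu_1,\dots,\mu_n\le2^{6L}$, and $\{\pm1\}$-valued functions $u_j,v_j$ such that*

$$
4st=\sum_{j=1}^n\mu_j\,u_j(s)\,v_j(t)\qquad\text{for all integers }|s|,|t|\le2^L .
$$

*Proof.* See Section 5.2. □

The identity can be summed over coordinates. A product of two $L$-bit integer matrices of any size is thus exactly a fixed linear combination of $L\,2^{O(\log^*L)}$ products of sign matrices of the same sizes.

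### 2.2 Number of Scales

Each distinct scale requires its own bit count. Let $N_k(p,b)$ be the least length of a layer that has at most $k$ distinct real scales and is $b$-bit accurate in the worst case.

**Theorem 2.4** (Sharp Length for $k$ Scales). *For every $k\ge1$, $p\ge3$ and $b\ge b_0(k)$,*

$$
c_k\,p\,b^{1-1/k}\,2^{b/k}\ \le\ N_k(p,b)\ \le\ C_k\,p\,b^{1-1/k}\,2^{b/k}.
$$

*The upper bound uses only power-of-two scales.*

*Proof.* See Section 5.4. □

Equivalently, at large expansion $f=N/p$, the best error is of order $(\log f)^{k-1}/f^k$.

## 3 DISCUSSION

**Allocation of Bits.** At high precision, multibit codes retain an advantage at equal storage over every binary expansion with boundedly many scales. The same holds for every binary expansion evaluated by shifts and additions. Training the encoder cannot remove either gap. With general scales, binary codes come within a factor $2^{O(\log^*b)}$ of optimal storage while using one multiplication per stored bit.

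**Integer Hardware.** A signed $a$-bit integer is a combination of $a+1$ signs with power-of-two coefficients. By Theorem 2.1, any shifted sum of products of separately encoded $a$-bit integers needs at least $(p-2)b^2/(6(a+1)^2)$ products for $b$-bit accuracy. The quadratic growth in the number of slices in splitting methods (Ootomo et al., 2024) is therefore unavoidable for this form of output.

**Limitations.** The results are asymptotic in $b$ and do not decide the two- and three-bit cases. We count products and not the cost of encoding, which is shared across the rows or columns of a matrix product. The constants in Theorem 2.3 are not practical. Nonlinear decoders and training dynamics are outside the model.

**Concluding Remarks.** The scales of a binary layer determine whether its optimal length grows exponentially, quadratically or almost linearly with precision. Three gaps remain: the factor $2^{O(\log^*b)}$, the constant between $1/6$ and $1/2$, and the mean-square exponent for fixed $k$ (Remark 5.2).

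# APPENDIX

## 4 AN OVERVIEW OF LOW-BIT ARITHMETIC

**Binary and Bit-Serial Layers.** XNOR-Net attaches real scales to binary products (Rastegari et al., 2016). DoReFa-Net evaluates multibit products through all pairs of bit planes (Zhou et al., 2016), and Lin et al. (2017) do the same with learned binary bases. Our bound $(\frac12+o(1))pb^2$ is this standard method with the negligible pairs omitted.

**Storage Bounds and Hamming Embeddings.** Alon & Klartag (2017) and Ordentlich & Polyanskiy (2024; 2026) study how many bits inner-product estimation needs with unrestricted decoders. Noise-shaping embeddings attain fast error decay by condensing the binary codes before comparing them (Huynh & Saab, 2020). Yi et al. (2015) and Bilyk & Lacey (2015) prove lower bounds for one shared code and one Hamming distance. In stochastic computing, a unary stream paired with an evenly spread stream multiplies two scalars with error $O(1/N)$ (Wu, 2021). The scalar upper bound for $k=1$ is therefore known.

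**Fast Multiplication.** The identities of Karatsuba & Ofman (1962) and Toom (1963) have linear outputs and already give subquadratic counts. Recursive Toom interpolation gives $b\,(\log b)^{O(1)}$. Theorem 2.1 shows that no such saving is possible with power-of-two scales. Chinese-remainder methods (Bernstein & Sorenson, 2007; Ozaki et al., 2025) end with a nonlinear step that removes a multiple of the modulus. The new step in Theorem 2.3 is to factor this multiple into small integer products, which keeps the output linear. Recursions of depth $\log^*$ appear in Lempel et al. (1983) and Fürer (2009).

**Tools.** Comparing an operator norm with a factorization is standard in communication complexity (Linial & Shraibman, 2009). The rank bound for entrywise polynomials is used by Alon (2009). The flattening step in Lemma 5.4 is a two-operand version of Kashin representations (Lyubarskii & Vershynin, 2010).

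## 5 TECHNICAL PROOFS

### 5.1 Proof of Theorem 2.2

**Auxiliary Lemmas.** For a bounded kernel $K$ on a product of probability spaces, let $\|K\|_{\rm op}$ be its operator norm between the $L^2$ spaces and $\|K\|_2$ its $L^2$ norm. For vector-valued functions $y,z$, Cauchy–Schwarz gives

$$
\big|\mathbb E\,K(w,x)\,y(w)^\top z(x)\big|\le\|K\|_{\rm op}\big(\mathbb E\|y\|_2^2\big)^{1/2}\big(\mathbb E\|z\|_2^2\big)^{1/2}.\tag{3}
$$

If $K$ has rank at most $r$, its singular value decomposition gives, almost everywhere,

$$
K(w,x)=y(w)^\top z(x),\qquad \mathbb E\|y\|_2^2=\mathbb E\|z\|_2^2\le\sqrt r\,\|K\|_2 .\tag{4}
$$

Let $E(w,x)=\mathcal Q(w,x)-w^\top x$. We bound the operator norm of its entrywise exponential from both sides.

**Lemma 5.1** (Oscillation of the Error). *For every $T>0$, $\ \|e^{-ipTE}\|_{\rm op}\le T^{-\nu}e^{\Phi(pT)}$.*

*Proof.* Put $\tau=pT$. For a spherical harmonic $Y$ of degree $d$, the Funk–Hecke formula (Stein & Weiss, 1971, Chapter IV) states that

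$$
\int e^{i\tau w^\top x}Y(x)\,d\sigma(x)=i^d\,\Gamma(\nu+1)(2/\tau)^\nu J_{\nu+d}(\tau)\,Y(w).
$$

The Bessel function satisfies $|J_{\nu+d}(\tau)|\le1$, and $\Gamma(\nu+1)\le(\nu+1)^\nu=(p/2)^\nu$. Spherical harmonics form an orthogonal basis of $L^2(\sigma)$, so $\|e^{i\tau w^\top x}\|_{\rm op}\le T^{-\nu}$.

Since $u_jv_j=\pm1$,

$$
e^{-i\tau E(w,x)}=e^{i\tau w^\top x}\prod_{j=1}^N\big(\cos\tau\lambda_j-i\,u_j(w)v_j(x)\sin\tau\lambda_j\big).
$$

Expand the product. Each term is a coefficient times $e^{i\tau w^\top x}$ times a sign function of $w$ and a sign function of $x$. The sign functions do not change the operator norm, and the absolute values of the coefficients sum to $e^{\Phi(\tau)}$. □

**Lemma 5.2** (Small Kernels of Low Rank). *Let $K$ be a bounded real kernel of rank at most $r$, and let $d=\lfloor6\|K\|_\infty\rfloor$. Then*

$$
\|e^{iK}\|_{\rm op}\ge\tfrac12e^{-2\sqrt r\|K\|_2}\qquad\text{and}\qquad\|e^{iK}\|_{\rm op}\ge\tfrac13\binom{r+d}{d}^{-1/2}.
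$$

*Proof.* Put $S=\sqrt r\|K\|_2$ and factor $K$ as in (4). By Markov's inequality, the sets $A=\{\|y\|_2^2\le2S\}$ and $B=\{\|z\|_2^2\le2S\}$ have probabilities $\alpha,\beta\ge1/2$. Expand $e^{-iK}$ in its power series, using $K^l=(y^{\otimes l})^\top z^{\otimes l}$. Applying (3) to each term gives

$$
\alpha\beta=\mathbb E\big[e^{iK}\,1_A1_B\,e^{-iK}\big]\le\|e^{iK}\|_{\rm op}\sqrt{\alpha\beta}\,\sum_{l\ge0}\frac{(2S)^l}{l!}.
$$

This proves the first bound.

For the second, let $P$ be the degree-$d$ Taylor polynomial of $\theta\mapsto e^{-i\theta}$. Then

$$
|P(K)-e^{-iK}|\le\frac{\|K\|_\infty^{d+1}}{(d+1)!}\le(e/6)^{d+1}<\tfrac12 .
$$

Hence $|\mathbb E\,e^{iK}P(K)|\ge1/2$ and $\|P(K)\|_2\le3/2$. For every $x$, the function $P(K(\cdot,x))$ is a polynomial of degree at most $d$ in the same $r$ functions of $w$. Thus $P(K)$ has rank at most $\binom{r+d}d$. Factor $P(K)$ by (4) and apply (3). □

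**Theorem's Main Proof.** The kernel $E$ has rank at most $r=N+p$, and $\|E\|_2=\varepsilon_2/\sqrt p$. Combine the two lemmas with $K=-pTE$. For every layer and every $T>0$, we obtain

$$
\Phi(pT)\ge\nu\log T-2T\varepsilon_2\sqrt{pr}-\log2,\tag{5}
$$

$$
\Phi(pT)\ge\nu\log T-\tfrac12\log\binom{r+d}d-\log3,\qquad d=\lfloor6pT\varepsilon_\infty\rfloor.\tag{6}
$$

Now let $N\le pb^2$ and $T\le2^b/b^2$, so that $r\le2pb^2$. If $\varepsilon_2\le2^{-b}$, the terms subtracted in (5) total at most $2\sqrt2\,p/b+\log2\le4p$.

If $\varepsilon_\infty\le2^{-b}$, then $d\le6p/b^2$. Also,

$$
\binom{r+d}d=\sum_l\binom rl\binom dl\le\sum_l\frac{(rd)^l}{(l!)^2}\le e^{2\sqrt{rd}}.
$$

The terms subtracted in (6) therefore total at most $\sqrt{12}\,p+\log3\le4p$. □

### 5.2 Proof of Theorem 2.3

We use the following theorem of Seysen (1993). Every lattice of rank $r$ in a Euclidean space has a basis $e_1,\dots,e_r$ whose dual basis satisfies $|e_i|\,|e_i^*|\le\exp(C\log^2(r+1))$ for all $i$.

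**Lemma 5.3** (Small Integer Factorizations). *Let $\kappa(s,t)$ be a finite integer matrix of real rank $r$ with $|\kappa|\le H$. Then $\kappa(s,t)=\sum_{i=1}^ry_i(s)z_i(t)$, where the $y_i,z_i$ are integer-valued and bounded in absolute value by $H\sqrt r\exp(C\log^2(r+1))$.*

*Proof.* The rows generate a lattice of rank $r$ consisting of integer vectors. By John's ellipsoid theorem, the row space has a Euclidean norm with $|y|\le\|y\|_\infty\le\sqrt r\,|y|$. Take Seysen's basis for this norm, and set

$$
y_i(s)=\langle e_i^*,\kappa(s,\cdot)\rangle,\qquad z_i(t)=e_i(t).
$$

These functions are integer-valued and give the factorization. Moreover,

$$
\max|y_i|\cdot\max|z_i|\le H|e_i^*|\cdot\sqrt r\,|e_i|.
$$

Neither function vanishes identically, because the rank is $r$. Both maxima are therefore at least one, so each is bounded by their product. □

**Theorem's Main Proof.** Every element of $\{0,\pm1\}$ is the average of two signs. Consequently,

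$$
\text{a product of two }\{0,\pm1\}\text{-valued codes is }\tfrac14\text{ of a sum of four sign products.}\tag{7}
$$

It thus suffices to write $st=\sum_j\mu_ju_j(s)v_j(t)$ with codes in $\{0,\pm1\}$ and positive integers $\mu_j\le2^{6L}$. Let $n(L)$ be the least number of terms. Expanding $|s|$ and $|t|$ in binary gives $n(L)\le(L+1)^2$. We use this bound when $L$ is below a large absolute constant $L_0$.

For $L\ge L_0$, put $B=\lceil\log_2^2L\rceil$ and $r=\lceil2L/B\rceil$. By the prime number theorem, there are distinct primes $q_1,\dots,q_r$ between $2^B$ and $2^{B+1}$. Their product $M$ satisfies $2^{2L}\le M\le2^{3L}$.

Let $c_j$ be the inverse of $M/q_j$ modulo $q_j$. Let $y_j(s),z_j(t)\in[0,q_j)$ be the residues of $c_js$ and $t$. Then $\sum_j(M/q_j)y_j(s)z_j(t)$ is congruent to $st$ modulo every $q_j$, so

$$
\kappa(s,t)=\frac{st}M-\sum_{j=1}^r\frac{y_j(s)z_j(t)}{q_j}
$$

is an integer. The same formula shows that $\kappa$ has real rank at most $r+1$ and that $|\kappa|\le1+r2^{B+1}$.

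Since $\log^2(r+2)=O(B)$, Lemma 5.3 writes $\kappa$ as a sum of at most $r+1$ products $y_i'(s)z_i'(t)$ of integers bounded by $2^{L'}$. Here $L'=C_1B$ for an absolute integer $C_1\ge2$. Hence

$$
st=\sum_{j=1}^r\frac M{q_j}\,y_j(s)z_j(t)+M\sum_iy_i'(s)z_i'(t).
$$

This expression has at most $2r+1\le5L/B$ products, and all their operands are bounded by $2^{L'}$.

For $L_0$ large, $L'\le L/2$. Apply the identity for $L'$ to each product. The resulting coefficients are at most $2^{3L}2^{6L'}\le2^{6L}$, and

$$
\frac{n(L)}L\le5C_1\,\frac{n(L')}{L'}.
$$

Two applications of $L\mapsto L'$ take $L$ below $\log_2L$. The recursion therefore stops within $2\log^*L$ steps, which proves the bound on $n$. □

**Remark 5.1** (A Shared Code). If negative scales are allowed, both operands can use the same encoder. Theorem 2.3 gives

$$
4(s-t)^2=\sum_j\mu_j\big(u_j(s)-u_j(t)\big)\big(v_j(s)-v_j(t)\big).
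$$

For signs $\alpha,\beta$, let $\chi_{j\alpha\beta}$ be the indicator of $(u_j,v_j)=(\alpha,\beta)$. Checking the four possible pairs shows that the $j$th product equals $2\sum_{\alpha,\beta}\alpha\beta\,1\{\chi_{j\alpha\beta}(s)\ne\chi_{j\alpha\beta}(t)\}$. Squared distances between $L$-bit integer vectors are therefore exact linear combinations of $4n$ Hamming distances between shared codes. Together with the norms, they determine the inner products.

### 5.3 Proof of Theorem 2.1

**Lower Bounds.** First let every scale be a power of two. We may assume $N\le pb^2$. By (2), each scale satisfies

$$
\sum_{l\in\mathbb Z}h(\pi2^l\lambda_j)=\sum_{l\ge2}h(\pi2^{-l})\le\tfrac12\log2+\tfrac12\log\big(1+2^{-1/2}\big)+\frac\pi8<1.01.\tag{8}
$$

Choose $T_0\in[1,2)$ such that $pT_0/\pi$ is a power of two, and put $n=\lfloor b-2\log_2b\rfloor$. Theorem 2.2 applies to $T_l=2^lT_0$ for $0\le l<n$ and gives $\Phi(pT_l)\ge\nu l\log2-4p$. Summing over $l$ and using (8),

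$$
1.01\,N\ \ge\ \frac{\log2}4\,(p-2)\,n(n-1)-4pn .
$$

We have $(\log2)/4.04>1/6$ and $p\le3(p-2)$. Hence $N\ge(p-2)b^2/6$ once $b$ exceeds an absolute constant.

A scale with an $m$-bit mantissa is a sum of at most $m$ powers of two. Thus $N(p,b;1)\le m\,N(p,b;m)$, which proves the bound for every $m$.

For unrestricted scales, again assume $N\le pb^2$ and take $T=2^b/b^2$. By (2) and Theorem 2.2,

$$
\tfrac12N\log2\ge\nu(b-2\log_2b)\log2-4p .
$$

This gives the stated bound because $8/\log2<12$.

**Reduction to Scalars.** A *scalar multiplier* of length $\ell$ and error $\eta$ is a function $q(s,t)=\sum_{j\le\ell}\lambda_ju_j(s)v_j(t)$, with measurable sign codes, such that $|q(s,t)-st|\le\eta$ on $[0,1]^2$.

**Lemma 5.4** (From Scalars to Layers). *A scalar multiplier of length $\ell$ and error $\eta\le1/2$ yields:*

*(a) for every $\delta\in(0,1]$, a layer with $N\le(1+\delta)p\ell$ and $\varepsilon_\infty\le C_\delta\,\eta$;*

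*(b) a layer with $N=p\ell$ and $\varepsilon_2\le8\eta\log(1/\eta)+4\eta$.*

*In each case, the scales are those of the multiplier times one common power of two.*

*Proof.* Extend the codes to negative arguments as odd functions. The error bound then holds on $[-1,1]^2$.

(a) We first construct measurable maps $\alpha,\beta:\mathbb S^{p-1}\to\mathbb R^{p'}$, with $p'\le(1+\delta)p$, such that

$$
\alpha(w)^\top\beta(x)=w^\top x,\qquad\|\alpha(w)\|_\infty,\ \|\beta(x)\|_\infty\le K_\delta/\sqrt{p'}.\tag{9}
$$

Let $a=\lfloor\delta p/2\rfloor$ and $p'=p+2a$. If $a=0$, then $p<2/\delta$ and the identity maps suffice. Otherwise $a\ge\delta p'/8$.

Kashin's theorem (Pisier, 1989, Chapter 6) provides $K_\delta$ with the following property. With probability at least $3/4$, a uniformly random subspace of $\mathbb R^{p'}$ of codimension at least $\delta p'/8$ satisfies $\|y\|_2\le K_\delta\|y\|_1/\sqrt{p'}$ for all its vectors. Hence there is an orthogonal decomposition $\mathbb R^{p'}=V_0\oplus V_1\oplus V_2$, with dimensions $p,a,a$, such that this inequality holds on both $V_1^\perp$ and $V_2^\perp$.

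Identify $V_0$ isometrically with $\mathbb R^p$. By duality,

$$
\min_{z\in V_1}\|w+z\|_\infty=\max\{w^\top y:\ y\in V_1^\perp,\ \|y\|_1\le1\}\le K_\delta/\sqrt{p'}.
$$

Let $\alpha(w)$ be the point of least Euclidean norm in $w+V_1$ that obeys this bound. Define $\beta(x)\in x+V_2$ in the same way. Orthogonality gives (9).

Choose a power of two $\gamma\in[K_\delta^2/p',\,2K_\delta^2/p')$ and set

$$
\mathcal Q(w,x)=\gamma\sum_{i=1}^{p'}q\big(\alpha_i(w)/\sqrt\gamma,\ \beta_i(x)/\sqrt\gamma\big).
$$

Its error is at most $\gamma p'\eta\le2K_\delta^2\eta$.

(b) Put $R^2=4\log(1/\eta)$ and choose a power of two $\gamma\in[R^2/p,\,2R^2/p)$. Let a bar denote clipping to $[-\sqrt\gamma,\sqrt\gamma]$, and set

$$
\mathcal Q(w,x)=\gamma\sum_{i=1}^pq(\bar w_i/\sqrt\gamma,\ \bar x_i/\sqrt\gamma).
$$

The error is a sum $\sum_i\xi(w_i,x_i)$, where $\xi$ is odd in its first argument away from zero. Changing the sign of one coordinate preserves $\sigma$, so the summands are orthogonal in $L^2$. Therefore

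$$
\varepsilon_2=p\,\|\xi(w_1,x_1)\|_{L^2}\le p\gamma\eta+2\sqrt p\,\|w_1-\bar w_1\|_{L^2}.
$$

Integrating the tail bound $\mathbb P(\sqrt p\,|w_1|>y)\le2e^{-y^2/2}$ gives $p\,\mathbb E(w_1-\bar w_1)^2\le4e^{-R^2/2}=4\eta^2$. The claim follows. □

**Upper Bounds.** For power-of-two scales, expand $s=\sum_{i\ge1}2^{-i}s_i$ and $t=\sum_{j\ge1}2^{-j}t_j$ with digits in $\{\pm1\}$. Keep the $n(n-1)/2$ products with $i+j\le n$. The error is at most

$$
\sum_{l>n}(l-1)2^{-l}=(n+1)2^{-n}.
$$

Take $n=b+3\lceil\log_2b\rceil$. For each fixed $\delta$ and all large $b$, Lemma 5.4 gives $b$-bit accuracy under either criterion with $N\le(1+\delta)pn^2/2$. This proves $N(p,b;1)\le(\frac12+o(1))pb^2$, and also covers $m\le6$.

For $7\le m\le b$, put $L=\lfloor(m-1)/6\rfloor\ge m/12$ and $g=\lceil2b/L\rceil\le3b/L$. Truncate $s$ and $t$ to $g$ digits in base $2^L$. This changes their product by at most $2^{1-2b}$.

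Evaluate the $g^2$ digit products exactly by Theorem 2.3. Every scale is a power of two times an integer at most $2^{6L}<2^m$. The length is at most

$$
g^2L\,C^{1+\log^*L}\le108\,C^{1+\log^*m}\,b^2/m .
$$

Lemma 5.4 with $\delta=1$ now gives the upper bound, after enlarging $C$. Taking $m=b$ gives the bound for unrestricted scales. □

#### 5.3.1 More General Case: Input-Dependent Scales

Block formats choose their scales from the data. Suppose each operand also produces a label with at most $2^a$ possible values, where $a\le(p-2)b/4=\nu b/2$. Let the $m$-bit scales depend arbitrarily on both labels. We show that, for large $b$, accuracy still requires

$$
N\ge(p-2)b^2/(24m).
$$

Labels of probability below $2^{-a-2}$ have total mass at most $1/4$ on each side. The remaining pairs of labels have mass above $1/2$. One such pair therefore defines a rectangle $A\times B$ on which the conditional mean-square error is at most twice the overall one. For worst-case error, any remaining pair will do.

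The scales are constant on $A\times B$. Split them into at most $mN$ powers of two, and assume $mN\le pb^2$. Replace $\sigma$ by its normalized restrictions to $A$ and $B$. The bound in Lemma 5.1 grows by a factor of at most $(\sigma(A)\sigma(B))^{-1/2}\le2^{a+2}$, while Lemma 5.2 is unchanged.

The proof of Theorem 2.2 now gives $\Phi(pT_l)\ge\nu(l-b/2)\log2-5p$. With $n=\lfloor b-2\log_2b\rfloor$, summing over $b/2\le l<n$ yields

$$
1.01\,mN\ge\frac{\log2}4(p-2)(n-1-b/2)^2-5pb .
$$

This proves the claim. □

### 5.4 Proof of Theorem 2.4

**Lower Bound.** Let the scales take values in $\{\lambda^{(1)},\dots,\lambda^{(k)}\}$, with $\lambda^{(1)}$ the largest. Put $F=\max\{N/p,F_0\}$ for a large absolute constant $F_0$. Since $\mathcal Q(w,w)\ge1/2$, we have $N\lambda^{(1)}\ge1/2$. Thus $\pi/(2p\lambda^{(1)})\le\pi F$, and some $T_1\in[F,5F]$ satisfies $pT_1\lambda^{(1)}\in\frac\pi2\mathbb Z$.

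Let $D=\lceil40F/\log F\rceil$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le n\le D^{k-1}$ such that each $npT_1\lambda^{(l)}$, for $2\le l\le k$, lies within $\pi/(2D)$ of $\frac\pi2\mathbb Z$. For $T=nT_1$, inequality (2) gives

$$
F\le T\le5FD^{k-1},\qquad\Phi(pT)\le\frac{\pi N}{2D}\le\frac p{24}\log F.\tag{10}
$$

Suppose $T\varepsilon_\infty\le1/72$. In (6) we then have $d\le p/12$ and $r\le2pF$. The bound $\binom{r+d}d\le(e(r+d)/d)^d$ is increasing in $d$, so $\binom{r+d}d\le(68F)^{p/12}$. Combining (6), (10) and $\nu\ge p/6$,

$$
\frac p6\log F\le\frac p{24}\log F+\frac p{24}\log(68F)+\log3 .
$$

This is false for large $F_0$. Hence $T\varepsilon_\infty>1/72$, and

$$
2^b\le360\,F\,(41F/\log F)^{k-1}.\tag{11}
$$

For $b\ge b_0(k)$, this forces $F=N/p>F_0$ and $\log F\ge c_kb$. Substituting the last bound into (11) gives $F^k\ge c_k\,b^{k-1}2^b$, as required.

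**Upper Bound.** Fix a large integer $n$, and put

$$
\Delta=(n-\log_2n)/k,\qquad F=n2^\Delta=n^{1-1/k}2^{n/k}.
$$

Let $n_0=0$ and $n_l=\lceil n-(k-l)\Delta\rceil$ for $1\le l\le k$. Then $n_k=n$, $2^{n_1}\le2F$, and $n_l-n_{l-1}\le\Delta+1$ for $l\ge2$. We build a multiplier with codes in $\{0,1\}$ and scales $2^{-n_1},\dots,2^{-n_k}$.

Write $s=\sum_{i\ge1}2^{-i}s_i$ and $t=\sum_{j\ge1}2^{-j}t_j$ with digits in $\{0,1\}$. If $n_{l-1}<i+j\le n_l$, represent $2^{-i-j}s_it_j$ by $2^{n_l-i-j}$ copies of $s_it_j$ at scale $2^{-n_l}$. The first scale receives at most $2^{n_1}\le2F$ terms. Each later scale receives at most $n2^{n_l-n_{l-1}}\le2F$ terms.

Dropping the pairs with $i+j>n$ would cost an extra factor $n$ in the error, so we approximate them. Those with $i>n$ total at most $2^{-n}$. The rest total

$$
2^{-n}\sum_{i=1}^ns_i\theta_i(t),\qquad\theta_i(t)=2^{n-i}\sum_{j>n-i}2^{-j}t_j\in[0,1].
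$$

Split $\{1,\dots,n\}$ into $2k$ blocks of size at most $g=\lceil n/(2k)\rceil$. For each block $I$,

$$
\Big\lfloor\sum_{i\in I}s_i\theta_i(t)\Big\rfloor=\sum_{\omega\in\{0,1\}^I}\ \sum_{y=1}^g1\{(s_i)_{i\in I}=\omega\}\cdot1\Big\{\sum_{i\in I}\omega_i\theta_i(t)\ge y\Big\}.
$$

Each summand is a binary function of $s$ times a binary function of $t$. Include all of them at scale $2^{-n}$. This adds at most $2kg2^g\le C_kF$ terms, and the total error is at most $(2k+1)2^{-n}$.

Convert to sign codes by (7), which preserves the number of scales. Lemma 5.4(a), with $\delta=1$ and $n=b+O_k(1)$, completes the proof. □

**Remark 5.2** (Mean-Square Error with $k$ Scales). Here our bounds do not match. Lemma 5.4(b), with $n=b+\log_2b+O_k(1)$, gives $N\le C_k\,pb\,2^{b/k}$.

Conversely, $\varepsilon_2\le1/2$ implies $\mathbb E[\mathcal Q\,w^\top x]\ge1/(2p)$, while $\mathbb E[u_jv_j\,w^\top x]\le1/p$ for each $j$. So $N\lambda^{(1)}\ge1/2$ again, and (10) holds. For large $F_0$, inequality (5) then forces $T\varepsilon_2\sqrt F\ge1$. This gives $N\ge c_k\,p\,2^{b/(k+1/2)}$ for large $b$.
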